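# Estimating Dynamic Treatment Regimes from Frequent, Weak Decisions Without the Markov Assumption

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mobile interventions can act every few minutes, and any one of these decisions has little effect on the patient. Methods such as V-learning cope with the many decision points by assuming that the recorded state is Markov. Without that assumption, importance sampling needs a sample size exponential in the effective horizon $H$. We study processes with bounded utilities and an arbitrary hidden state, in which one decision changes the law of the next hidden state by at most a known $\delta\le 1/2$ in chi-squared divergence. For a binary treatment assigned by a fair coin, we show that the number of patients needed to estimate a regime's discounted value to within $\epsilon$ grows polynomially in $1/\epsilon$, with an exponent of order $\log(1/\delta)/\log\{1+1/(\delta H)\}$. Under a third moment condition satisfied by discretized diffusions, with $\delta H$ fixed and $H\to\infty$, the exponent is
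$$\frac{2\log(2/\delta)}{\log\{1+4/(\delta H)\}}+o(1),$$
which is logarithmic rather than linear in $H$. It is attained by an explicit estimator with tapered importance weights, which can also be used to correct V-learning. The same exponents govern learning the best treatment schedule, and no adaptive design improves on them.

## 1 Introduction

In mobile health (mHealth), treatment can be reconsidered each time a sensor reports, and a micro-randomized trial randomizes every such decision (Klasnja et al., 2015). A regime's outcome then depends on hundreds of decisions. V-learning (Luckett et al., 2020), its online version (Ganesaraman and Kosorok, 2026) and greedy gradient Q-learning (Ertefaie and Strawderman, 2018) make estimation feasible by treating the recorded state as Markov.

Type 1 diabetes shows why this assumption is fragile. Insulin acts with a delay, and much of the relevant physiology is not measured. Even the glucose simulation of Luckett et al. (2020), as described there, has a lagged insulin effect that is left out of the state. Moving from hourly to minute-by-minute decisions makes the Markov assumption harder to defend. It also makes each decision weaker, a feature that Luckett et al. list among the difficulties of mHealth. We ask whether this weakness can take the place of the Markov assumption, and at what cost.

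Existing approaches to hidden states either model them (Xu et al., 2020) or require the observations to reveal them (Uehara et al., 2023). Under mixing and positivity alone, Hu and Wager (2023) showed that the minimax sample size for accuracy $\epsilon$ is $\epsilon^{-\beta}$, with $\beta$ growing linearly in the mixing time. Farias et al. (2022) exploited weak effects by expanding the value around the randomization policy. Related expansions appear in Tang et al. (2020) and, for network experiments, in Cortez-Rodriguez et al. (2023), while Lai and Wager (2026) study infinitesimal policy changes. A first-order expansion leaves a bias that does not vanish when many weak effects add up to a substantial one. To our knowledge, the minimax cost of removing this bias was not known.

Let $H$ be the number of decisions in one discounting horizon. Let $\delta$ bound the chi-squared effect of one decision on the next hidden state, and put $L=\delta H$. Refining the time grid of a controlled diffusion or jump process increases $H$ and keeps $L$ fixed. For bounded utilities, a binary treatment assigned by a fair coin, and known $\delta\le1/2$, we prove the following.

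1. The exponent $\beta$ is within universal constant factors of $\log(1/\delta)/\log(1+1/L)$. It is therefore of order $H$ for fixed $\delta$, of order $\log H$ for fixed $L$, and bounded for $\delta\le H^{-2}$. The same holds for the long-run average utility of one patient whose process forgets its initial state on the time scale $H$.
2. For discounted values, under a third moment condition and with $L$ fixed, $\beta=2\log(2/\delta)/\log(1+4/L)+o(1)$ as $H\to\infty$.
3. For learning the best treatment schedule, the fair-coin trial attains these exponents and no online design does better.

Our weights truncate the expansion used by the authors above. The optimal constant is obtained by tapering them with Poisson probabilities, a device used for species estimation by Orlitsky et al. (2016); complex-analytic bounds for such extrapolation problems appear in Polyanskiy and Wu (2019). Our lower bound hides a response with vanishing low-order terms along an unknown direction, as in Diakonikolas et al. (2017) and Rajaraman et al. (2024). The new ingredients are a bias bound in which the effects accumulate as $\delta H$, and a response function that matches this bound.

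Section 2 gives the model and the estimator, and Section 3 treats accumulating data. The main theorems are stated in Section 4. Section 5 contains examples and Section 6 a discussion. All proofs are in the Appendix.

## 2 Offline estimation from a micro-randomized trial

Each of $n$ independent, identically distributed patients contributes a trajectory $(S^0,A^0,S^1,\ldots,S^T)$. The treatment $A^t$ lies in a finite set with at least two elements. The recorded state $S^t$ is a function of a hidden state $X^t$ in a standard Borel space. Given the past, $X^{t+1}$ has law $P(\cdot\mid X^t,A^t)$. The hidden state may contain the clock, latent traits and all earlier hidden states, so the recorded process need not be Markov of any order.

The utility $U^t=u(S^{t+1},A^t,S^t)$ lies in $[-1,1]$. A regime $\pi$ assigns treatment $a$ with probability $\pi(a;S^t)$, and its value is
$$V(\pi)=(1-\gamma)\,\mathbb E_\pi\sum_{t\ge0}\gamma^tU^t .$$
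The initial distribution is that of the trial. We write $H=1/\log(1/\gamma)$ and assume $H\ge1$. Expectations without a subscript refer to the trial.

**Assumption 1.** Given the entire past, hidden states included, $A^t$ is drawn from a known distribution $\mu(\cdot\,;S^t)$ with $\mu(a;s)\ge c_0>0$.

Let $P_\mu(\cdot\mid x)$ be the transition law averaged over $\mu$, and define
$$g_a(x,\cdot)=\frac{\mathrm dP(\cdot\mid x,a)}{\mathrm dP_\mu(\cdot\mid x)}-1 .$$

**Assumption 2.** Weak effects: $\int g_a(x,y)^2P_\mu(\mathrm dy\mid x)\le\delta$ for all $x$ and $a$.

**Assumption 3.** Diffusive effects: $\int |g_a(x,y)|^3P_\mu(\mathrm dy\mid x)\le\eta\delta$ for all $x$ and $a$.

Assumptions 1 and 2 hold throughout, and Assumption 3 is used only where stated. They need only hold for some choice of hidden state, which is never estimated. Put $\kappa=c_0^{-1}-1$ and
$$W^t=\frac{\pi(A^t;S^t)}{\mu(A^t;S^t)}-1 .$$
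Given the past up to $X^t$, the variable $W^t$ has mean zero and second moment at most $\kappa$.

**Lemma 2.1.** *For a bounded function $d$ and complex $\lambda$, let $F_t(\lambda)=\mathbb E\{d(X^t)\prod_{v<t}(1+\lambda W^v)\}$. Then $F_t(1)=\mathbb E_\pi d(X^t)$ and*
$$|F_t(\lambda)|\le\|d\|_\infty\exp(\delta t|\lambda|^2/2).\tag{1}$$
*Under Assumption 3,*
$$|F_t(\lambda)|\le\|d\|_\infty\exp\left[\delta t\left\{(\operatorname{Im}\lambda)^2/2+\eta|\lambda|^3\right\}\right].\tag{2}$$

Importance sampling evaluates the product at $\lambda=1$. The lemma suggests keeping only its first few Taylor coefficients. Write $[\lambda^j]$ for the coefficient of $\lambda^j$. For an order $k\ge1$ and a constant $c\in\{0,1/4\}$, define
$$\Omega^t=\sum_{j<k}[\lambda^j]\Big\{e^{c\delta t(\lambda^2-1)}\prod_{v<t}(1+\lambda W^v)\Big\}=\sum_{j<k}P(2N_t<k-j)\,e_j(W^0,\ldots,W^{t-1}).\tag{3}$$
Here $e_j$ is the $j$th elementary symmetric polynomial and $N_t$ is Poisson with mean $c\delta t$. The weights can be updated in $O(k)$ operations per decision. The choice $c=0$ is plain truncation. The choice $c=1/4$ makes the bound (2) depend on $\lambda$ only through $|\lambda|$.

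Let $f$ be a bounded working model for the state-value function, scaled by $1-\gamma$. It may be zero, or it may be fitted by V-learning on separate patients. Using it as a control variate (Jiang and Li, 2016), put
$$D^t=(1+W^t)\{(1-\gamma)U^t+\gamma f(S^{t+1})-f(S^t)\}$$
and, with $\mathbb E_n$ the average over patients,
$$\widehat V_n(\pi)=\mathbb E_n\Big\{f(S^0)+\sum_{t<T}\gamma^t\,\Omega^tD^t\Big\}.\tag{4}$$
The first term is the V-learning plug-in estimate and the sum corrects it. The quality of $f$ enters through
$$b=\frac{\sup_x|\mathbb E(D^t\mid X^t=x)|}{1-\gamma},\qquad \sigma^2=\frac{\sup_x\mathbb E\{(D^t)^2\mid X^t=x\}}{1-\gamma},\qquad M=\|f\|_\infty+b+\sigma .$$
If $X^t=S^t$ and $f$ is correct, then $b=0$. If $f=0$, then $b\le1$ and $M\le1+\sqrt{1+\kappa}$.

To choose from a finite class $\Pi$, take $f=0$ and form $J=\lceil8\log(5|\Pi|)\rceil$ disjoint groups of $\lfloor n/J\rfloor$ patients. Let $\widehat\pi_n$ maximize the median of the $J$ group estimates (4).

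## 3 Online estimation from accumulating data

A *sequential design* may choose every treatment as a randomized function of all observations made so far on all $n$ patients. Patients may be followed in any order and for any length of time. Online V-learning and upper confidence bound sampling are examples. A *schedule* is a regime that assigns a predetermined sequence of treatments; we include the clock in the recorded state when discussing schedules. We will compare sequential designs with the micro-randomized trial by their ability to match the best schedule.

A patient-specific analysis uses a single trajectory with $N$ decisions. The target is then the long-run average utility $\overline V(\pi)$, and $H\ge1$ denotes a mixing time.

**Assumption 4.** $|\mathbb E_\pi(U^t\mid X^0=x)-\overline V(\pi)|\le C_0e^{-t/H}$ for all $x$ and $t$.

For a window length $\ell<N$, let $\Omega^t_\ell$ be the weight (3) with $c=0$, computed from $W^{t-\ell},\ldots,W^{t-1}$. The estimator is
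$$\widetilde V_N(\pi)=\frac1{N-\ell}\sum_{t=\ell}^{N-1}\Omega_\ell^t(1+W^t)U^t .\tag{5}$$

## 4 Theoretical results

Define
$$L=\delta H,\qquad \rho=(1+4/L)^{-1/2},\qquad \alpha=\frac{\log(4+1/L)}{3+4L}.$$
The letter $K$ denotes constants that depend only on $L$, and $\|\cdot\|_2$ is the root mean square. Theorem 4.1 shows that each additional order reduces the bias geometrically.

**Theorem 4.1.** *Under Assumptions 1 and 2, the following hold for every $k\ge1$.*

1. *Let $c=0$ and $T=\lceil\alpha kH\rceil$. Then $\|\widehat V_n(\pi)-V(\pi)\|_2\le B+\Sigma/\sqrt n$, where*
$$B=3be^{-\alpha k},\qquad \Sigma=Mke^{k/2}(1+\kappa\alpha H)^{(k-1)/2}.$$
2. *Suppose also that Assumption 3 holds and $H\ge2$. Let $c=1/4$ and $T=\lceil kH\log(1/\rho)\rceil$. The same inequality holds with*
$$B=Kbk\rho^ke^{K\eta k},\qquad \Sigma=KMk^2\{\rho^2(1+2\kappa/\delta)\}^{(k-1)/2}.$$
3. *In either case, evaluate $B$ and $\Sigma$ at $b=1$ and $M=1+\sqrt{1+\kappa}$. If $n\ge J$, then with probability at least $4/5$,*
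$$\max_{\pi\in\Pi}V(\pi)-V(\widehat\pi_n)\le2B+4\Sigma/\sqrt{\lfloor n/J\rfloor}.$$
4. *Under Assumption 4, with $\ell=\lfloor\alpha kH\rfloor<N$,*
$$\|\widetilde V_N(\pi)-\overline V(\pi)\|_2\le(2+eC_0)e^{-\alpha k}+\Big\{\frac{(1+\kappa)(2\ell+1)}{N-\ell}\Big\}^{1/2}ke^{k/2}(1+\kappa\alpha H)^{(k-1)/2}.$$

For the rest of this section, treatments are coded as $\pm1$, $\mu$ is a fair coin, and $0<\delta\le1/2$. Thus $\kappa=1$. Theorem 4.2 gives lower bounds of the same form.

**Theorem 4.2.** *Let $k$ be odd, and let $(N_k,\Gamma_k)$ be either of the pairs*
$$\Big(\delta^{-k},\ \frac{\rho^k}{25\sqrt k}\Big)\qquad\text{or, when }H\ge K,\qquad\Big((2/\delta)^k,\ \frac{\rho^ke^{-Kk/H}}{K\sqrt k}\Big).$$
*There is a finite family of processes satisfying Assumptions 2 and 3 with $\eta=6\sqrt\delta$ for which the following hold, however long patients are followed.*

1. *If $n\le N_k$, every estimator of the value of always treating, based on the fair-coin trial, has error at least $\Gamma_k$ with probability at least $1/4$ for some member of the family.*
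2. *If $n\le N_k$, every regime selected from any sequential design falls short of the best schedule by at least $\Gamma_k$ with probability at least $1/4$ for some member of the family.*
3. *In part 1, the law of the trial data is within total variation distance $1/4$ of its law under a process whose recorded state is Markov and whose treatments have no effect.*
4. *If $N\le N_k$, every estimator of the long-run average of always treating, based on one fair-coin trajectory of length $N$, has error at least $\Gamma_k/e$ with probability at least $1/4$ for some member. That member satisfies Assumption 4 with $C_0=2$.*

We now combine the two theorems. Consider three problems:

- *Evaluation:* estimate $V(\pi)$ for an arbitrary given regime from the fair-coin trial.
- *Learning:* match the value of the best schedule, using any sequential design.
- *Patient-specific evaluation:* estimate $\overline V(\pi)$ from one fair-coin trajectory, under Assumption 4 with $C_0=2$.

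Let $n(\epsilon)$ be the smallest number of patients, or of decisions in the third problem, that achieves accuracy $\epsilon$ with probability at least $4/5$ for every process in the class. Procedures may use $\delta$ and $H$. Let $\beta_-$ and $\beta_+$ be the lower and upper limits of $\log n(\epsilon)/\log(1/\epsilon)$ as $\epsilon\downarrow0$.

**Theorem 4.3.** *For a binary treatment and fair-coin $\mu$, the following hold.*

1. *Over the class defined by Assumption 2, there is a universal constant $C$ such that, for all three problems, all $H\ge1$ and all $\delta\le1/2$,*
$$\frac1C\,\frac{\log(1/\delta)}{\log(1+1/L)}\le\beta_-\le\beta_+\le C\,\frac{\log(1/\delta)}{\log(1+1/L)} .$$
2. *Restrict the class by Assumption 3 with $\eta=6\sqrt\delta$. Fix $L$ and let $H\to\infty$. For evaluation and for learning,*
$$\beta_\pm=\frac{2\log(2/\delta)}{\log(1+4/L)}+O\big(H^{-1/2}\log H\big).$$
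3. *For learning, the upper bounds in parts 1 and 2 are attained by the fair-coin trial.*

**Remark 4.4.** The finite-sample bounds also describe the high-frequency limit. In the setting of part 2, fix $k$ and $L$, and suppose that $H^{k-1}\ll n\ll H^k$. The minimax evaluation error then eventually lies between $\rho^k/(K\sqrt k)$ and $Kk\rho^k$. Up to these polynomial factors in $k$, each factor of $H$ in the sample size buys a factor of $\rho$ in accuracy. With fewer than $H/L$ patients, a fair-coin trial cannot reliably determine even the sign of a treatment effect of size $\rho/25$.

Part 3 of Theorem 4.2 limits what tests of the Markov assumption (Shi et al., 2020) can certify. Against these processes, the power of any test exceeds its level by at most $1/4$.

## 5 Examples

Throughout this section the treatment is binary and $\mu$ is a fair coin.

*Prompts that are usually ignored.* Suppose that $P(\cdot\mid x,1)$ and $P(\cdot\mid x,-1)$ are within total variation distance $\delta$. This is the case if the patient notices a prompt with probability $\delta$. Then $|g_a|\le1$ and $\int|g_a|\,\mathrm dP_\mu\le\delta$, so Assumption 2 holds.

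*Hidden diffusions.* Let
$$X^{t+1}=X^t+\Delta\{b_0(X^t)+A^tb_1(X^t)\}+\sqrt\Delta\,\varsigma(X^t)Z^t,$$
with $Z^t$ standard normal in any dimension and $\varsigma$ invertible. Suppose that $\delta=\Delta\sup\|\varsigma^{-1}b_1\|^2\le1$. Lemma A.2 gives Assumptions 2 and 3 with $\eta=6\sqrt\delta$. If discounting is fixed in physical time, then $L$ does not depend on $\Delta$. No smoothness of $b_0$, $b_1$ or $\varsigma$ is needed.

*Delayed insulin effects.* Suppose that treatment affects the process at time $t$ only through
$$\varepsilon^t+\sqrt\delta\sum_{j=0}^tq_jA^{t-j},$$
where the $\varepsilon^t$ are independent standard normal variables, $\sum_j|q_j|\le1$ and $\delta\le1$. Convolution with $q$ is an operator $Q$ of norm at most one. We may therefore write $\varepsilon=QZ+\xi$, with $Z$ white noise and $\xi$ an independent Gaussian sequence with covariance $I-QQ^\intercal$. Let the hidden state contain the whole sequence $\xi$ and the past values of $\sqrt\delta A^v+Z^v$. Lemma A.2 then applies.

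The hourly glucose model of Luckett et al. (2020) has this form, with $\sqrt\delta=3/5.5$. Their discount factor of $0.9$ gives $L\approx2.8$. Rescaling the drift and noise to one-minute decisions gives $H\approx570$ with the same $L$. For these constants, the leading term in Theorem 4.3 is about $14$. The corresponding exponent for importance sampling, $H\log2$, is about $395$. Both numbers concern the worst case over all processes with these constants.

*Small influence alone is not enough.* Let $t=\lceil H\rceil$ and let $\bar A$ be the average of the first $t$ treatments. Suppose that the utility is zero before time $t$. From then on it equals a single $\pm1$ outcome, whose mean is either $(\bar A-1/2)_+$ or $-(\bar A-1/2)_+$. One decision changes this mean by at most $2/t$. Yet the two models agree unless $\bar A>1/2$, which has probability at most $e^{-t/8}$. Exponentially many patients are needed to tell them apart, although always treating has value $\pm\gamma^t/2$. What matters in Assumption 2 is that a decision is small relative to the noise through which it acts.

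## 6 Conclusion

Weak momentary effects replace the exponential cost of dropping the Markov assumption by a cost that is polynomial in the decision frequency at any fixed accuracy and fixed $L$. The degree of the polynomial must grow with the accuracy. Low-order weights can be added to a V-learning fit, and the resulting bias bound is proportional to its Bellman error at the hidden state. The lower bounds show that the remaining cost is intrinsic to the problem.

The results have several limits. We have found the exact leading constant only for discounted values with diffusive effects and fair-coin randomization. For jump effects and long-run averages, the exponent is determined up to constant factors. The bound $\delta$ must be supplied by the analyst. The lower bound for arbitrary designs concerns the large class of schedules; a few prespecified regimes can instead be compared by randomizing patients among them. Finally, $\widehat\pi_n$ is defined by enumeration, and we make no claim about its computational cost.

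## Appendix

**Proof of Lemma 2.1.** Let $g=\sum_a\pi(a;s)g_a$, where $s$ is the recorded part of $x$. Then $\int g\,\mathrm dP_\mu=0$, and by Jensen's inequality $g$ inherits the moment bounds of the $g_a$. By Assumption 1, for bounded $\psi$,
$$\mathbb E\{(1+\lambda W^v)\psi(X^{v+1})\mid\text{past},X^v=x\}=\int\{1+\lambda g(x,y)\}\psi(y)P_\mu(\mathrm dy\mid x).$$
At $\lambda=1$ this is the transition operator under $\pi$. Iterating gives $F_t(1)=\mathbb E_\pi d(X^t)$ and
$$|F_t(\lambda)|\le\|d\|_\infty\Big(\sup_x\int|1+\lambda g|\,\mathrm dP_\mu\Big)^t .$$

For complex $z$, we have
$$|1+z|\le\frac{1+|1+z|^2}{2}=1+\operatorname{Re}z+\frac{|z|^2}2 .$$
Taking $z=\lambda g$ and integrating proves (1). For (2), it suffices to show that
$$|1+z|\le1+\operatorname{Re}z+(\operatorname{Im}z)^2/2+|z|^3 .$$
If $|z|\ge1/2$, this follows from the previous inequality. If $|z|<1/2$, it follows from
$$|1+z|\le1+\operatorname{Re}z+\frac{(\operatorname{Im}z)^2}{2(1+\operatorname{Re}z)}\qquad\text{and}\qquad\frac1{1+\operatorname{Re}z}\le1+2|z|.\qquad\square$$

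**Proof of Theorem 4.1.** Let $d(x)=\mathbb E(D^t\mid X^t=x)$, so that $\|d\|_\infty=(1-\gamma)b$. Telescoping the terms in $f$ gives
$$V(\pi)=\mathbb Ef(S^0)+\sum_{t\ge0}\gamma^t\,\mathbb E_\pi d(X^t).$$
Let $\Psi$ be one patient's contribution to (4), and put $\Delta_t=|\mathbb E\{\Omega^td(X^t)\}-\mathbb E_\pi d(X^t)|$. Since $\Omega^t$ is determined by the history before $A^t$,
$$|\mathbb E\Psi-V(\pi)|\le\sum_{t<T}\gamma^t\Delta_t+b\gamma^T.\tag{6}$$
The variables $D^t-d(X^t)$ are martingale differences with conditional variances at most $(1-\gamma)\sigma^2$. Hence
$$\|\Psi\|_2\le\|f\|_\infty+b(1-\gamma)\sum_{t<T}\gamma^t\|\Omega^t\|_2+\sigma\Big\{(1-\gamma)\sum_{t<T}\gamma^{2t}\|\Omega^t\|_2^2\Big\}^{1/2}.\tag{7}$$
It remains to bound (6) by $B$ and (7) by $\Sigma$.

Proof of part 1: Let $t\le\alpha kH$. Apply Lemma A.1 and (1) with $R^2=4+1/L$. Then $R\ge2$, and
$$\delta tR^2/2\le\alpha k(2L+1/2),\qquad k\log R=\alpha k(2L+3/2).$$
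Therefore
$$\Delta_t\le2\|d\|_\infty e^{-\alpha k}.\tag{8}$$
As $\gamma^T\le e^{-\alpha k}$, the bias is at most $3be^{-\alpha k}$. Taking $z^2=(1+\kappa\alpha H)^{-1}$ in Lemma A.1 gives $\kappa tz^2\le k$, and so
$$\|\Omega^t\|_2\le ke^{k/2}(1+\kappa\alpha H)^{(k-1)/2}.\tag{9}$$
Substituting into (7) gives $\Sigma$.

Proof of part 2: Take $R=1/\rho$, so that $\delta(R^2-1)/4=1/H$. For $|\lambda|=R$,
$$\operatorname{Re}(\lambda^2-1)/4+(\operatorname{Im}\lambda)^2/2=(R^2-1)/4 .$$
For $t<T$ we have $\delta t\le kL\log R$. Lemma A.1 and (2) now give
$$\gamma^t\Delta_t\le\|d\|_\infty\frac{\rho^k}{1-\rho}\exp(\eta kLR^3\log R).$$
Moreover, $(1-\gamma)T\le k\log R+1$ and $\gamma^T\le\rho^k$. Thus (6) is at most $B$.

For the variance, take $z^2=(4+L)/(2\kappa H+L)$, which is at most one because $\kappa H\ge2$. This choice satisfies
$$\frac{\delta(z^2-1)}4+\frac{\kappa z^2}2=\frac1H,\qquad z^{-2}=\rho^2(1+2\kappa/\delta).$$
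Lemma A.1 gives $\gamma^t\|\Omega^t\|_2\le kz^{1-k}$, and (7) is at most $KMk^2z^{1-k}$.

Proof of part 3: By Chebyshev's inequality, each group mean is within $2\Sigma/\sqrt{\lfloor n/J\rfloor}$ of $\mathbb E\Psi$ with probability at least $3/4$. By Hoeffding's inequality, the median fails to be this close with probability at most $e^{-J/8}$. A union bound over $\Pi$ and the bias bound complete the proof.

Proof of part 4: Let $\Psi^t$ be the $t$th term of (5), and let $\Xi^t$ be its conditional mean given the past up to $X^{t-\ell}$. Apply (8) conditionally, with $d(x)=\mathbb E_\pi(U^0\mid X^0=x)$. Together with Assumption 4, this gives
$$|\Xi^t-\overline V(\pi)|\le2e^{-\alpha k}+C_0e^{-\ell/H}\le(2+eC_0)e^{-\alpha k}.$$
The variables $\Psi^t-\Xi^t$ are uncorrelated at lags exceeding $\ell$. Their second moments are at most $1+\kappa$ times the square of the bound in (9). Summing the covariances gives the result. $\square$

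**Proof of Theorem 4.2.** Take $t$, $h$ and $\phi$ from Lemma A.3. For $\omega\in\{-1,1\}^t$, define a process as follows. During the first $t$ decisions the recorded state is only the clock, and the hidden state accumulates the sum
$$\sum_{v<t}\omega_v(\sqrt\delta A^v+Z^v),$$
where the $Z^v$ are independent standard normal variables. The next transition records an outcome $Y\in\{-1,1\}$. Its conditional mean is $h$ evaluated at this sum divided by $\sqrt t$. The utility is zero before time $t$ and equals $Y$ from time $t$ on.

Lemma A.2 verifies Assumptions 2 and 3. Given the first $t$ treatments $A$, the outcome has mean $\phi(\omega A)$, where the product is coordinatewise. The schedule $\omega$ has value $\gamma^t\phi(1,\ldots,1)\ge\Gamma_k$. Since $\phi$ is odd, the value $V_\omega(\pi)$ of any regime satisfies $V_{-\omega}(\pi)=-V_\omega(\pi)$.

Let $Q_\omega$ be the law of the data. Let $Q_0$ be its law when $h$ is replaced by zero; this process is Markov in the recorded state and has no treatment effect. Under any design, nothing observed before a patient's outcome depends on that patient's $Z^v$. The chain rule and $|\phi|\le1/2$ therefore give
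$$\mathrm{KL}(Q_0\,\|\,Q_\omega)\le\sum_{i=1}^n\mathbb E_0\Big[-\tfrac12\log\{1-\phi(\omega A_i)^2\}\Big]\le\sum_{i=1}^n\mathbb E_0\,\phi(\omega A_i)^2.\tag{10}$$
Patients whose outcome is never observed contribute zero.

Proof of parts 1 and 3: In the fair-coin trial, $\omega A_i$ is uniform. By Lemma A.3, (10) is at most $n/(8N_k)\le1/8$. Pinsker's inequality bounds the total variation distance by $1/4$, which is part 3. For $\omega=\pm(1,\ldots,1)$, always treating has values of opposite signs and magnitude at least $\Gamma_k$. Under $Q_0$, an estimator is nonpositive or nonnegative with probability at least $1/2$. The same event has probability at least $1/4$ under the process whose value has the opposite sign. This proves part 1.

Proof of part 2: Draw $\omega$ uniformly. Under $Q_0$ the data are independent of $\omega$, so $\omega A_i$ is uniform whatever the design. The average of (10) over $\omega$ is thus at most $1/8$. Hence the two joint laws of $\omega$ and the data are within total variation distance $1/4$. Under $Q_0$, the selected regime $\widehat\pi$ satisfies $V_\omega(\widehat\pi)\le0$ with probability at least $1/2$, by antisymmetry. Under $Q_\omega$, this probability is therefore at least $1/4$ on average over $\omega$, and so for some $\omega$.

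Proof of part 4: Add to the family the two processes with $\omega=\pm(1,\ldots,1)$, modified as follows. At every transition, independently with probability $1-\gamma=1-e^{-1/H}$, the process returns to its initial state and the clock is reset. This does not increase the moments in Assumptions 2 and 3. Coupling at the first reset gives Assumption 4 with $C_0=2$.

In stationarity the clock exceeds $t$ with probability $\gamma^{t+1}$. Always treating therefore has long-run average $\pm\gamma^{t+1}\phi(1,\ldots,1)$, of magnitude at least $\Gamma_k/e$. At most $N$ outcomes are drawn, and the treatments preceding each are fair coins independent of the resets. The divergence from the corresponding null process is at most $N/(8N_k)$, and the argument for part 1 applies. $\square$

**Proof of Theorem 4.3.** Proof of part 1: Use the first pair in Theorem 4.2, with the largest odd $k$ such that $\Gamma_k/e>\epsilon$. Then $n(\epsilon)>\delta^{-k}$, and $k\sim\log(1/\epsilon)/\log(1/\rho)$ as $\epsilon\downarrow0$. Thus
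$$\beta_-\ge\frac{2\log(1/\delta)}{\log(1+4/L)}\ge\frac{\log(1/\delta)}{2\log(1+1/L)} .$$

For the upper bound, apply parts 1, 3 and 4 of Theorem 4.1 with $f=0$ and $k=\alpha^{-1}\log(1/\epsilon)+O(1)$. For learning, let $\Pi$ consist of the $2^T$ schedules that assign $-1$ from time $T$ on. Its best member is within $2\gamma^T$ of the best schedule, and $J$ is of order $T$. In all three problems we obtain
$$\beta_+\le2+\frac{1+\log(1+\alpha H)}{\alpha}.$$
The ratio $\alpha/\log(1+1/L)$ is continuous in $L$ and has positive finite limits at zero and infinity. It is therefore bounded above and below. In particular, $\alpha L$ is bounded, so $\alpha H$ is at most a constant times $1/\delta$. Finally, $L\ge\delta$ and $\delta\le1/2$ imply that $\log(1/\delta)/\log(1+1/L)$ is bounded below. These facts give the stated upper bound.

Proof of part 2: The second pair in Theorem 4.2 gives the lower bound in
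$$\frac{\log(2/\delta)}{\log(1/\rho)+K/H}\le\beta_-\le\beta_+\le\frac{\log(1+2/\delta)}{\log(1/\rho)-K\eta}.$$
For the upper bound, take $H$ large enough that the denominator is positive, and use parts 2 and 3 of Theorem 4.1. With $(1+2/\delta)^k$ times a polynomial in $k$ patients, the error is at most $Kk\rho^ke^{K\eta k}$. The class of schedules is handled as before. Since $\eta=6\sqrt{L/H}$, both bounds have the stated expansion.

Part 3 holds because these upper bounds used only the fair-coin trial. $\square$

**Lemma A.1.** *For $R>1$, $0<z\le1$ and any initial distribution,*
$$|\mathbb E\{\Omega^td(X^t)\}-\mathbb E_\pi d(X^t)|\le\frac{R^{-k}}{1-1/R}\max_{|\lambda|=R}\big|e^{c\delta t(\lambda^2-1)}F_t(\lambda)\big|$$
*and*
$$\|\Omega^t\|_2\le kz^{1-k}\exp\{c\delta t(z^2-1)+\kappa tz^2/2\}.$$

**Proof of Lemma A.1.** The function $e^{c\delta t(\lambda^2-1)}F_t(\lambda)$ is entire and equals $\mathbb E_\pi d(X^t)$ at $\lambda=1$. The sum of its first $k$ Taylor coefficients is $\mathbb E\{\Omega^td(X^t)\}$. Cauchy's estimate for the remaining coefficients gives the first inequality.

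Successive conditioning gives
$$\mathbb E\prod_{v<t}|1+\lambda W^v|^2\le(1+\kappa|\lambda|^2)^t .$$
Apply Minkowski's inequality to Cauchy's formula on $|\lambda|=z$. The $j$th coefficient in (3) then has root mean square at most $z^{-j}\exp\{c\delta t(z^2-1)+\kappa tz^2/2\}$. Summing over $j<k$ gives the second inequality. $\square$

**Lemma A.2.** *Let $A^t=\pm1$ be assigned by a fair coin. Suppose that $X^{t+1}$ is a function of $X^t$, of independent noise, and of $\zeta=\sqrt{\delta'}A^t+Z$. Here $Z$ is an independent standard normal variable and $\delta'=\delta'(X^t)\le\delta\le1$. Then Assumptions 2 and 3 hold with $\eta=6\sqrt\delta$.*

**Proof of Lemma A.2.** The function $g_a$ is the conditional expectation of $aG$ given $(X^t,X^{t+1})$, where $G=\tanh(\sqrt{\delta'}\zeta)$. By Jensen's inequality it suffices to bound the moments of $G$ given $X^t$.

The law of $\zeta$ under $A^t=1$ has density $1+G$ with respect to its law in the trial. Hence
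$$\mathbb EG^2=\mathbb E\tanh(\delta'+\sqrt{\delta'}Z)\le\delta',$$
because $\tanh$ is odd and 1-Lipschitz. Also,
$$\mathbb E|G|^3\le\delta^{3/2}(\mathbb E\zeta^4)^{3/4}\le10^{3/4}\delta^{3/2}\le6\delta^{3/2}.\qquad\square$$

**Lemma A.3.** *Let $k$ be odd, $\delta\le1/2$ and $t=\lceil2kH/(4+L)\rceil$. For $a\in\{-1,1\}^t$, put $\theta(a)=\sqrt{\delta/t}\sum_va_v$. For either pair in Theorem 4.2 there is a function $h:\mathbb R\to[-1/2,1/2]$ such that $\phi(a)=\mathbb Eh\{\theta(a)+Z\}$ is odd and, for uniform $A$,*
$$\mathbb E\phi(A)^2\le\frac1{8N_k},\qquad \gamma^t\phi(1,\ldots,1)\ge\Gamma_k .$$

**Proof of Lemma A.3.** For complex $w$, let $h_w(x)=\sqrt2\exp(-x^2/2+2wx-w^2)$. Completing the square shows that
$$\sup_{x\in\mathbb R}|h_w(x)|=\sqrt2e^{|w|^2},\qquad \mathbb Eh_w(\theta+Z)=e^{-\theta^2/4+w\theta}.\tag{11}$$
Put $m=\delta t=\theta(1,\ldots,1)^2$. The choice of $t$ gives $m\ge2k\rho^2$ and $t/H+m/4\le k/2+1/H+\delta/4$. Therefore
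$$\gamma^te^{-m/4}\Big(\frac{em}{2k}\Big)^{k/2}\ge e^{-9/8}\rho^k.\tag{12}$$
We also use $(k/e)^k\le k!\le e\sqrt k\,(k/e)^k$.

*First pair.* By Cauchy's estimate on $|w|^2=k/2$, the real function $[w^k]h_w$ is bounded by $\Lambda=\sqrt2(2e/k)^{k/2}$. Let $h=[w^k]h_w/(2\Lambda)$. By (11),
$$\phi(a)=\frac{e^{-\theta(a)^2/4}\,\theta(a)^k}{2\Lambda\,k!},$$
which is odd. Even moments of sums of random signs are at most their Gaussian counterparts, so $\mathbb E\theta(A)^{2k}\le\delta^k2^kk!$. Hence
$$\mathbb E\phi(A)^2\le\frac{\delta^k(k/e)^k}{8\,k!}\le\frac{\delta^k}8,\qquad \phi(1,\ldots,1)\ge\frac{e^{-m/4}}{2\sqrt2\,e\sqrt k}\Big(\frac{em}{2k}\Big)^{k/2}.$$
Now apply (12), noting that $2\sqrt2\,e^{17/8}<25$.

*Second pair.* For $|z|<1$, put $w(z)=\sqrt{t/\delta}\,\operatorname{artanh}z$. For $a_v=\pm1$ we have $1+za_v=(1-z^2)^{1/2}e^{a_v\operatorname{artanh}z}$, and so
$$\prod_{v<t}(1+za_v)=(1-z^2)^{t/2}e^{w(z)\theta(a)}.\tag{13}$$
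Let $r^2=\delta k/(2t)$. Then $r^2\le L(4+L)/(4H^2)$ and $k/t\le(4+L)/(2H)$. Thus $r\le1/2$ and $k/t\le1/2$ when $H\ge K$. On $|z|=r$,
$$|1-z^2|^{t/2}\le e^{\delta k/4},\qquad |w(z)|^2\le\frac{tr^2}{\delta(1-r^2)^2}\le\frac k2(1+4r^2).$$
By (11) and Cauchy's estimate, the real function
$$\tilde h=[z^k]\{(1-z^2)^{t/2}h_{w(z)}\}$$
is bounded by $\Lambda=\sqrt2\,r^{-k}e^{k/2+Kk/H}$. Let $h=\tilde h/(2\Lambda)$. By (11) and (13),
$$\phi(a)=\frac{e^{-\theta(a)^2/4}\,e_k(a)}{2\Lambda},$$
which is odd. The monomials in $e_k$ are orthonormal under the uniform distribution, so
$$\mathbb E\phi(A)^2\le\frac{\binom tk}{4\Lambda^2}\le\frac18\Big(\frac{et}k\Big)^kr^{2k}e^{-k}=\frac18\Big(\frac\delta2\Big)^k .$$
Finally,
$$e_k(1,\ldots,1)=\binom tk\ge\frac{(t-k)^k}{k!}\ge\frac{(et/k)^k\,e^{-k(4+L)/H}}{e\sqrt k}.$$
It follows that
$$\phi(1,\ldots,1)\ge\frac{e^{-Kk/H}}{K\sqrt k}\,e^{-m/4}\Big(\frac{em}{2k}\Big)^{k/2},$$
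and (12) completes the proof. $\square$
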